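# A Short Proof of the Regret Bound for Reinforcement Learning with a Terminator

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Termination Markov Decision Process (TerMDP), hidden costs accumulate along a trajectory and determine the probability that it is cut short. Tennenholtz et al. (2022) bounded the regret of their algorithm TermCRL by $\tilde O(\sqrt{\kappa S^2A^2H^{8.5}L^3K})$. We give a short, self-contained proof of this theorem and of the local confidence bound behind it. The main step evaluates the log-likelihood halfway between the true and estimated costs, which controls each cost separately. The only probabilistic results we quote are the inequalities of Ville and Hoeffding. The proof also lowers $H^{8.5}$ to $H^{6.5}$ for the original bonuses, and to $H^5$ for a smaller cost bonus.

## 1 Introduction

An agent working under supervision may be stopped because of behavior that its reward does not describe. Tennenholtz et al. (2022) model this by a terminator who adds up unknown costs and ends the episode with a probability that is logistic in their sum. They show that each cost can be estimated at rate $1/\sqrt n$ in its own visit count $n$, and that optimism then yields $\sqrt K$ regret over $K$ episodes.

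Their estimate passes through several layers. It imports a confidence ellipsoid from logistic bandits, whose proof rests on self-normalized concentration and self-concordance. It compares the Hessian with a design matrix and splits the inverse of that matrix by a matrix harmonic–arithmetic mean inequality. It then inverts each episode's Gram matrix and applies Gershgorin's theorem. We show that all these steps can be omitted.

This note makes three contributions. **(1)** We prove the local confidence bound from a likelihood-ratio martingale and a scalar inequality (Theorem 1). **(2)** We derive both optimism and the regret bound from one two-sided estimate of the Bellman error (Theorem 2). **(3)** We show that cost errors need to be charged only when the episode stops, which saves a factor of $H$. No lemma of the original paper, and no result on logistic bandits, is assumed.

## 2 Termination Markov Decision Process

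There are $S$ states, $A$ actions and a horizon $H$. We write $i=(h,s,a)$ for a step–state–action *triple*, and $d=SAH$ for the number of triples. A *path* $\tau=(i_1,\dots,i_h)$ lists one triple for each of the first $h$ steps. For $v\in\mathbb R^d$, put $v(\tau)=\sum_{t\le h}v(i_t)$, with $v(\emptyset)=0$.

The unknown cost vector $c$ lies in a known closed set $\mathcal C\subseteq\{v:\|v\|_2\le L\}$. Let $\rho(x)=1/(1+e^{-x})$ and let $b$ be a bias. As in the original paper, an unknown bias is absorbed into the first-step costs.

Episode $k$ starts at an arbitrary state $s_1^k$. After a path $\tau$ of length $h$ ending in $i$, the agent draws a reward in $[0,1]$ from a fixed distribution with mean $r(i)$. Independently, it survives with probability

$$q(\tau)=1-\rho(c(\tau)-b)\quad\text{if }h<H,\qquad q(\tau)=0\quad\text{if }h=H.$$

If it survives, its next state is drawn from $P(\cdot\mid i)$.

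Let $V^\pi(\tau,s)$ be the expected remaining reward of a history-dependent policy $\pi$ at state $s$ after path $\tau$, and let $V^*$ be the optimal value. The regret of policies $\pi^1,\dots,\pi^K$ is

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V^*-V^{\pi^k}\big)(\emptyset,s_1^k).$$

**Notations.** Let $\kappa=\max_\tau1/\dot\rho(c(\tau)-b)$. Since $\dot\rho=\rho(1-\rho)$, we have $\kappa\ge4$, and $q(\tau)\ge1/\kappa$ before step $H$. Episode $k$ lasts $T_k$ steps, and $\tau_h^k$ is its path up to step $h$. Fix $\delta\in(0,1)$ and put $\iota=\log(12dK/\delta)$. We write $x\vee y=\max\{x,y\}$, and $\tilde O$ hides polylogarithmic factors in $S,A,H,K,L,\kappa,1/\delta$.

Before episode $k$, triple $i$ has been visited $n_k(i)$ times and its mean observed reward is $\hat r_k(i)$. The empirical distribution of its $m_k(i)$ recorded successors is $\hat P_k(\cdot\mid i)$. Empty averages are replaced by any reward in $[0,1]$ or any distribution. The original analysis takes $m_k=n_k$. Our proof covers that case, and also the case in which termination hides the successor. At step $H$ no successor is needed, and we put $m_k=n_k$.

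## 3 Optimism under Termination

**Learning the Costs.** Every step before $H$ is a Bernoulli trial, whether or not it ends the episode. The trials available before episode $k$ are indexed by

$$D_k=\{(j,h):j<k,\ 1\le h\le\min(T_j,H-1)\}.$$

With $\psi(x)=\log(1+e^x)$ and $\lambda>0$, the regularized log-likelihood is

$$\mathcal L_k(v)=\sum_{(j,h)\in D_k}\Big[\mathbf 1\{h=T_j\}\big(v(\tau_h^j)-b\big)-\psi\big(v(\tau_h^j)-b\big)\Big]-\lambda\|v\|_2^2.$$

The estimate is $\hat c_k\in\arg\max_{v\in\mathcal C}\mathcal L_k(v)$. Define

$$\beta_k=\lambda L^2+\frac d2\log\Big(1+\frac{kH^2}{16d\lambda}\Big)+\log\frac2\delta,\qquad w_k(i)=(L+2)\sqrt{\frac{8\kappa\beta_k}{n_k(i)+4\lambda}}.$$

**Theorem 1 (Local Confidence Bound).** *With probability at least $1-\delta/2$, for every $k$ and every triple $i$ at a step $h<H$,*

$$|\hat c_k(i)-c(i)|\le w_k(i).$$

The idea of the proof (Appendix C) is as follows. With high probability, no vector has much higher likelihood than $c$. In particular, the midpoint of $c$ and $\hat c_k$ does not. But by concavity, every episode that visits $i$ raises the likelihood of the midpoint above the average of the endpoints, by an amount quadratic in the error at $i$.

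To compare with Tennenholtz et al., take their regularizer and logarithmic factor:

$$\lambda=\frac{d}{L\sqrt H+1/2},\qquad X_k=\frac{k(L+1/2)}{16S^2A^2\sqrt H},\qquad\Lambda_k=\log\frac{16(1+X_k)}\delta.\tag{1}$$

Then $\lambda L^2\le dL$ and $kH^2/(16d\lambda)\le HX_k$. Hence $\beta_k\le d(L+\log H+\Lambda_k)\le d(L+1)\Lambda_k\log(eH)$, and

$$w_k(i)\le6\sqrt{\frac{\kappa SAH(L+1)^3\Lambda_k\log(eH)}{n_k(i)+4\lambda}}\le24\Lambda_k^2\sqrt{\frac{\kappa SAH^{2.5}(L+1)^3}{n_k(i)+4\lambda}}.\tag{2}$$

The middle expression has the rate stated in their Theorem 1. The last is exactly the cost bonus specified in their appendix. Their explicit bounds also contain $L+1$, which their theorem statements abbreviate to $L$.

### 3.1 The Regret of TermCRL

TermCRL uses a cost bonus $b_k^c$, together with the reward and transition bonuses

$$b_k^r(i)=\sqrt{\frac{2\log(8dK/\delta)}{n_k(i)\vee1}},\qquad b_k^p(i)=H\sqrt{\frac{4S\iota}{m_k(i)\vee1}}.$$

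**Algorithm 1 (TermCRL).** In each episode $k$:

1. Set $\bar c_k=\hat c_k-b_k^c$, and define $\bar q_k$ like $q$, with $\bar c_k$ in place of $c$.
2. For a path $\tau$ ending in $i$ and a function $f$ on states, let
$$\bar{\mathcal T}_\tau f=\hat r_k(i)+b_k^r(i)+b_k^p(i)+\bar q_k(\tau)\sum_{s'}\hat P_k(s'\mid i)f(s').$$
3. Starting from $\bar V_k=0$ after step $H$, compute
$$\bar V_k(\tau,s)=\min\Big\{H,\ \max_a\bar{\mathcal T}_{\tau'}\bar V_k(\tau',\cdot)\Big\},\tag{3}$$
where $\tau'$ extends $\tau$ by the state $s$ and the action $a$.
4. Play a policy $\pi^k$ that attains the inner maximum, and update the estimates.

The recursion sees $\tau$ only through its length and $\bar c_k(\tau)$, so it is planning on cost-augmented states. The original proof clips optimistic values at $H$ and uses their Bellman recursion, and (3) makes this explicit. The clipping is part of the theorem: Appendix E shows that the original bound is false without it.

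**Theorem 2 (Regret of TermCRL).** *Let $B\ge1$. Suppose that for all $k\le K$ we have $b_k^c\ge w_k$, and $b_k^c(i)\le B/\sqrt{n_k(i)}$ whenever $n_k(i)\ge1$. Then, with probability at least $1-\delta$,*

$$\mathrm{Reg}(K)\le12H^2\big(B+5\iota\sqrt{\kappa S}\big)\sqrt{SAK}.$$

*In particular, with $\lambda$ as in (1), the original cost bonus gives*

$$\mathrm{Reg}(K)=\tilde O\Big(\sqrt{\kappa S^2A^2H^{6.5}(L+1)^3K}\Big),$$

*and the bonus $b_k^c=w_k$ gives the same bound with $H^5$ in place of $H^{6.5}$.*

The two special cases follow by reading $B$ from (2) at $k=K$. Either implies the regret bound of Tennenholtz et al. (2022, Theorem 2). The general bound is proved in Appendix B.

## 4 Related Work

**Termination and Dynamic Contexts.** The model, the algorithm and the original theorems are due to Tennenholtz et al. (2022). They also observe that exact termination probabilities would reveal a cost as the difference of two consecutive sums. We apply their observation directly to the estimation error. Tennenholtz et al. (2023) extend the local bound to logistic dynamic contexts, again by way of an ellipsoid. We know of no other proof for TermCRL.

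**Likelihood-Ratio Confidence Sets.** Lemma 4 is a known type of bound, which we reprove in full. It combines the method of mixtures (Ville, 1939; Robbins, 1970) with a Gaussian-prior estimate of the kind given by Kakade and Ng (2004). Lee et al. (2024) and Clerico et al. (2025) develop such confidence sets for generalized linear models.

**Midpoint Arguments.** The gap $J$ in Appendix C is the Bhattacharyya distance between two Bernoulli laws. Controlling likelihood estimators through this distance, or through a midpoint, is classical (Barron and Cover, 1991; van de Geer, 2000; Zhang, 2006). The same gap appears in Theorem 2.4 of Clerico et al. (2025), where it measures the errors of an online learner. Our step is to bound it episode by episode, which isolates one coordinate without an ellipsoid.

**Optimistic Reinforcement Learning.** The induction and counting in Appendix B follow the usual pattern of Auer et al. (2008) and Azar et al. (2017). The transition estimate is a form of the bound of Weissman et al. (2003).

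## 5 Discussion

**The Roles of $\kappa$ and $H$.** The constant $\kappa$ enters the cost estimate through one scalar inequality, evaluated only at the true costs. It also bounds how often termination can hide a successor. The regret improves by a factor of $H$ because the stopping probabilities along an episode sum to one in expectation. The smaller bonus $w_k$ saves a further $H^{3/4}$.

**Limitations.** Like the original theorem, ours assumes exact planning and uses $L$ and $\kappa$ to set the cost bonus. We do not claim that its dependence on $S,A,H,L$ or $\kappa$ is optimal.

## Organization of the Appendix

Appendices A and B derive Theorem 2 from Theorem 1. Appendix C proves Theorem 1 independently of them, and Appendix D contains the elementary concentration tools. Appendix E is a counterexample for unclipped planning and plays no part in the proofs.

## A Failure Events and Optimism

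Put $u_k(i)=(n_k(i)\vee1)^{-1/2}$ and $U_k=u_k(\tau^k_{T_k})\in[0,H]$. Let $\mathbb E_k$ denote expectation given the first $k-1$ episodes and $s_1^k$. The *good event* is that the following hold for all $k\le K$ and all triples $i$. Cost and transition estimates are required only at steps $h<H$.

- **(G1)** $|\hat c_k(i)-c(i)|\le w_k(i)$.
- **(G2)** $|\hat r_k(i)-r(i)|\le b_k^r(i)$ and $H\|\hat P_k(\cdot\mid i)-P(\cdot\mid i)\|_1\le b_k^p(i)$.
- **(G3)** $n_k(i)\le2\kappa(m_k(i)+\iota)$.
- **(G4)** $\sum_{j\le K}\mathbb E_jU_j\le2\sum_{j\le K}U_j+2H\iota$.

By Theorem 1, (G1) fails with probability at most $\delta/2$.

For (G2), fix a triple and a positive sample size. By Hoeffding's inequality, the reward bound fails with probability at most $\delta/(4dK)$. The $\ell_1$ distance is twice the largest excess mass on a subset of states, so the transition bound fails with probability at most $2^Se^{-2S\iota}\le e^{-\iota}$. Both bounds are trivial without samples. A union bound over triples and sample sizes gives $\delta/4+\delta/12$.

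For (G3), each visit to $i$ increases $m_k(i)$ with conditional probability at least $1/\kappa$. Lemma 5, applied to these increments, bounds the failure probability over all triples by $de^{-\iota}\le\delta/12$. For (G4), Lemma 5 applied to $U_j/H$ gives $\delta/12$.

Thus the good event has probability at least $1-\delta$.

For a path $\tau$ ending in $i$, write $\mathcal T_\tau f=r(i)+q(\tau)\sum_{s'}P(s'\mid i)f(s')$ for the true Bellman backup.

**Lemma 3 (Bellman Error).** *If (G1)–(G3) hold at episode $k$, then for every path $\tau$ ending in $i$ and every $f$ with values in $[0,H]$,*

$$0\le\bar{\mathcal T}_\tau f-\mathcal T_\tau f\le10H\iota\sqrt{\kappa S}\,u_k(i)+2HB\,(1-q(\tau))\,u_k(\tau).$$

*Proof.* Dropping the index $k$ and the arguments,

$$\bar{\mathcal T}f-\mathcal Tf=\big[\hat r-r+b^r\big]+\big[\bar q(\hat P-P)f+b^p\big]+(\bar q-q)Pf.$$

By (G2), the brackets lie in $[0,2b^r]$ and $[0,2b^p]$. By (G3), $n\vee1\le4\kappa\iota(m\vee1)$, so

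$$b^r+b^p\le\big(\sqrt{2\iota}+4H\iota\sqrt{\kappa S}\big)u(i)\le5H\iota\sqrt{\kappa S}\,u(i).$$

The last term of the decomposition vanishes at step $H$. At earlier steps, put $x=c(\tau)-b$ and $\epsilon=c(\tau)-\bar c(\tau)$. By (G1), $0\le\epsilon\le2b^c(\tau)$. Since $\rho(x-\epsilon)\ge e^{-\epsilon}\rho(x)$,

$$0\le\bar q-q=\rho(x)-\rho(x-\epsilon)\le(1-q)\min\{1,\epsilon\}\le2B(1-q)\,u(\tau).$$

For the last inequality, $Bu(\tau)\ge1$ if $\tau$ contains an unvisited triple, and $b^c(\tau)\le Bu(\tau)$ otherwise. Finally, $0\le Pf\le H$. ∎

## B Regret Analysis

*Proof of Theorem 2.* Work on the good event. Both $\bar V_k$ and $V^*$ take values in $[0,H]$. The lower bound in Lemma 3 and backward induction give $\bar V_k\ge V^*$, because at each step

$$\bar{\mathcal T}_\tau\bar V_k(\tau,\cdot)\ge\mathcal T_\tau\bar V_k(\tau,\cdot)\ge\mathcal T_\tau V^*(\tau,\cdot).$$

Let $e_k(\tau)$ be the upper bound in Lemma 3. If $\pi^k$ extends $(\tau,s)$ to the path $\tau'$, then

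$$\bar V_k(\tau,s)\le\mathcal T_{\tau'}\bar V_k(\tau',\cdot)+e_k(\tau'),\qquad V^{\pi^k}(\tau,s)=\mathcal T_{\tau'}V^{\pi^k}(\tau',\cdot).$$

These relations hold for all paths and depend only on earlier episodes. We may therefore subtract them and iterate along episode $k$:

$$\big(\bar V_k-V^{\pi^k}\big)(\emptyset,s_1^k)\le\mathbb E_k\sum_{h\le T_k}e_k(\tau_h^k).$$

Given that step $h$ is reached along $\tau_h^k$, the episode stops there with probability $1-q(\tau_h^k)$. Hence

$$\mathbb E_k\sum_{h\le T_k}\big(1-q(\tau_h^k)\big)u_k(\tau_h^k)=\mathbb E_k\sum_{h\le T_k}\mathbf 1\{h=T_k\}\,u_k(\tau_h^k)=\mathbb E_kU_k.$$

The terms $u_k(i)$ along the episode also sum to $U_k$, so

$$\big(\bar V_k-V^{\pi^k}\big)(\emptyset,s_1^k)\le2H\big(B+5\iota\sqrt{\kappa S}\big)\mathbb E_kU_k.\tag{4}$$

Each triple is visited at most once per episode, and $\sum_{j=0}^{N-1}(j\vee1)^{-1/2}\le2\sqrt N$. By Cauchy–Schwarz,

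$$\sum_{k\le K}U_k\le2\sum_i\sqrt{n_{K+1}(i)}\le2\sqrt{dHK}=2H\sqrt{SAK}.\tag{5}$$

Combining $\bar V_k\ge V^*$, (4), (G4) and (5) gives

$$\mathrm{Reg}(K)\le4H^2\big(B+5\iota\sqrt{\kappa S}\big)\big(2\sqrt{SAK}+\iota\big).$$

This proves the theorem when $\iota\le\sqrt{SAK}$. Otherwise, the trivial bound $\mathrm{Reg}(K)\le HK\le H\iota\sqrt K$ suffices. ∎

## C Cost Concentration

### C.1 No Vector Fits Much Better than the Truth

**Lemma 4 (Likelihood Ratio).** *With probability at least $1-\delta/2$, we have $\mathcal L_k(v)-\mathcal L_k(c)\le\beta_k$ for all $k$ and all $v\in\mathbb R^d$.*

*Proof.* Each path is known before its termination trial is drawn. So, for fixed $v$, the unregularized likelihood ratio of $v$ to $c$ is a nonnegative martingale of mean one. Averaging it against the density $(\lambda/\pi)^{d/2}e^{-\lambda\|v\|_2^2}$ gives another such martingale,

$$M_k=(\lambda/\pi)^{d/2}e^{-\lambda\|c\|_2^2}\int_{\mathbb R^d}e^{\mathcal L_k(v)-\mathcal L_k(c)}\,dv.$$

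By Ville's inequality, $\sup_kM_k\le2/\delta$ with probability at least $1-\delta/2$.

Let $v^*$ maximize the strongly concave function $\mathcal L_k$ over $\mathbb R^d$. Its gradient vanishes at $v^*$, and $\psi''\le1/4$. Therefore

$$\mathcal L_k(v^*+\xi)\ge\mathcal L_k(v^*)-\xi^\top G\xi,\qquad\text{where}\quad\xi^\top G\xi=\lambda\|\xi\|_2^2+\frac18\sum_{(j,h)\in D_k}\xi(\tau_h^j)^2.$$

A path of length $h$ contributes $h/8$ to the trace, so $\operatorname{tr}G\le d\lambda+kH^2/16$. The Gaussian integral and the scalar AM–GM inequality give

$$\int e^{-\xi^\top G\xi}\,d\xi=\frac{\pi^{d/2}}{\sqrt{\det G}}\ge\Big(\frac{\pi d}{\operatorname{tr}G}\Big)^{d/2}.$$

Consequently,

$$\frac2\delta\ge M_k\ge e^{\mathcal L_k(v^*)-\mathcal L_k(c)-\lambda L^2}\Big(1+\frac{kH^2}{16d\lambda}\Big)^{-d/2}.$$

Taking logarithms proves the lemma. ∎

### C.2 From the Midpoint to a Single Cost

*Proof of Theorem 1.* Work on the event of Lemma 4. Put $\Delta=\hat c_k-c$ and

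$$J(x,z)=\tfrac12\psi(x)+\tfrac12\psi(x+z)-\psi(x+z/2)\ge0.$$

Apply the lemma at the midpoint, and use $\mathcal L_k(\hat c_k)\ge\mathcal L_k(c)$. The terms containing the observed labels are affine and cancel, leaving

$$\beta_k\ge\mathcal L_k\Big(\frac{c+\hat c_k}2\Big)-\frac{\mathcal L_k(c)+\mathcal L_k(\hat c_k)}2=\frac\lambda4\|\Delta\|_2^2+\sum_{(j,h)\in D_k}J\big(c(\tau_h^j)-b,\ \Delta(\tau_h^j)\big).\tag{6}$$

For all real $x$ and $z$,

$$2J(x,z)\ge1-e^{-2J(x,z)}=\frac{e^x(1-e^{z/2})^2}{(1+e^x)(1+e^{x+z})}\ge\dot\rho(x)\big(1-e^{-|z|/2}\big)^2,\tag{7}$$

where the last step uses $1+e^{x+z}\le e^{z\vee0}(1+e^x)$.

Fix a triple $i$ at a step $h<H$, and let $\eta=|\Delta(i)|\le2L$. If an episode $j<k$ visits $i$, then

$$\Delta(i)=\Delta(\tau_h^j)-\Delta(\tau_{h-1}^j).$$

One of these two path errors has absolute value at least $\eta/2$. The empty path has error zero, so this error can be taken to belong to a trial in $D_k$. By (7) and $1-e^{-t}\ge t/(1+t)$ for $t\ge0$, episode $j$ contributes to (6) at least

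$$\frac{(1-e^{-\eta/4})^2}{2\kappa}\ge\frac{\eta^2}{2\kappa(4+\eta)^2}\ge\frac{\eta^2}{8\kappa(L+2)^2}.$$

There are $n_k(i)$ such episodes. The regularizer contributes at least $\lambda\eta^2/4$, which is at least $4\lambda$ times the last expression. All other terms are nonnegative, so

$$\big(n_k(i)+4\lambda\big)\eta^2\le8\kappa(L+2)^2\beta_k.\qquad∎$$

## D Useful Lemmas

**Ville's inequality** (Ville, 1939). A nonnegative supermartingale started at $1$ ever reaches $x>0$ with probability at most $1/x$.

**Hoeffding's inequality** (Hoeffding, 1963). The average of $n$ independent $[0,1]$-valued variables exceeds its mean by $t>0$ with probability at most $e^{-2nt^2}$. The lower tail obeys the same bound.

**Lemma 5 (Conditional Means).** *Let $Z_t\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $\mu_t=\mathbb E[Z_t\mid\mathcal F_{t-1}]$. With probability at least $1-e^{-\iota}$, for all $N$,*

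$$\sum_{t\le N}\mu_t\le2\sum_{t\le N}Z_t+2\iota.$$

*Proof.* Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{t\le N}(\mu_t/2-Z_t)$ is a supermartingale. Apply Ville's inequality. ∎

## E Why the Planner Must Clip

**Proposition 6.** *Remove the minimum from (3). Take $\delta=1/4$, $\lambda$ as in (1), and either cost bonus of Theorem 2. There are TerMDPs with $A=2$, $L=1$, $\kappa=4$ and $H=\lceil4\log_2S\rceil$ for which, as $S\to\infty$, the regret at $K=\lceil S^{2.4}\rceil$ is $(1-o(1))K$ with probability at least $3/4-o(1)$.*

For these parameters, the original bound would be $\tilde O(S^{2.2})=o(K)$.

*Proof.* Let $c=0$ and $b=0$, and start every episode at a state $s_0$. At step 1, the action *stay* pays $1$ and remains at $s_0$. The action *leave* pays $0$ and moves to a uniformly random other state. Afterwards the state never changes and all rewards are zero. The regret is the number of episodes that leave.

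Work on the good event, with (G4) applied to $U_k\mathbf 1\{\text{episode }k\text{ stays}\}$. Its probability does not depend on clipping. Let $h_0=\lceil0.45\log_2S\rceil$. With probability $1-o(1)$, no episode reaches step $H$, and each state other than $s_0$ is visited at most $S$ times at step $h_0$. Indeed, $K2^{1-H}=o(1)$, and each such count is dominated by a binomial variable of mean $O(S^{0.95})$. Assume these events too.

Since $\beta_k\ge\lambda\ge S$, every triple away from $s_0$ at a step $h\ge h_0$ has $w_k\ge2$, and hence $\bar c_k\le-1$. Also, (G1) gives $\bar c_k\le0$ at all steps before $H$.

In the optimistic model, a trajectory that leaves follows recorded transitions until it meets a triple with $m_k=0$. If it survives, this happens by step $H$, and it collects a bonus of at least $H\sqrt S$. It survives that long with probability at least

$$2^{-h_0}\prod_{j\ge1}(1-e^{-j})\ge2^{-h_0}/3.$$

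Thus $\bar V_k(\emptyset,s_0)\ge2H$ for all $k\le K$ once $S$ is large.

Unclipped values are at most some $\bar H=\tilde O(\sqrt S)$. The upper bounds in Lemma 3 and (4) remain valid after multiplication by $\bar H/H$. Since $B=\tilde O(\sqrt S)$, every episode therefore satisfies $H\le\tilde O(S)\,\mathbb E_kU_k$.

Episodes that stay use at most $2H$ triples. As in (5), their $U_k$ sum to $\tilde O(\sqrt K)$. By (G4), only $\tilde O(S\sqrt K)=o(K)$ episodes stay. ∎
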